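\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{Def}{Definition}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\Sa}{\hat{\mathtt S}}
\newcommand{\ms}{m_\star}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\var}{Var}

\title{The Capacity of Conditional Sampling for Covariate Shift Adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A conditional sampler is fitted to $n$ labeled source examples and then labels $m$ target inputs independently.
Portier, Truquet and Yamane analyzed the nearest neighbor sampler for mean estimation and proposed using its output in place of labeled target data.
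We determine how large $m$ can be, for the best possible sampler, before this output can be distinguished from a truly labeled sample.
For a fixed finite label set and a conditional law that is Lipschitz in Hellinger distance on $[0,1]^d$, the threshold is $n^{\min\{4/(4+d),\,2/d\}}$, with no logarithmic factor.
Sampling from $k$ nearest neighbors attains it, and $k=1$ does so if and only if $d\ge4$.
We also find the threshold for growing and infinite label sets and for smoother binary models.
If the probability of a binary label is only assumed Lipschitz, the threshold in dimension one drops to $n^{5/7}$.
Finally, for $d\geq2$, every sampler that estimates means at the rate of the one-nearest-neighbor sampler is exposed, in the worst case, by one explicit test once $m\gg\sqrt n$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Under covariate shift, labels are observed for inputs from a source distribution, while the inputs of interest come from another distribution and are unlabeled.
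The conditional law of the label is the same in both domains, so one may try to simulate the missing labels.
This is the \emph{conditional sampling adaptation} of \citet{pty}.
A sampler is built from $n$ source examples and called once at each of $m$ target inputs.
The resulting data can be given to a supervised method that knows nothing about the shift.

The sampler of \citet{pty} returns the label of one of the $k$ nearest neighbors ($k$-NN) of its input.
Under a Lipschitz condition in dimension $d$, they bound the error in estimating a target expectation by a multiple of $(k/n)^{1/d}+n^{-1/2}+m^{-1/2}$, which leads them to recommend $k=1$.
Later work has sharpened the bias and relaxed the assumptions \citep{hm,vty,viel}, again for expectations.
The appeal of the approach is broader than these results, since the generated data are meant to be usable by \emph{any} method.
That use requires their joint law to be close in total variation to the law of $m$ truly labeled target examples.

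In this paper, we find the largest $m$ for which some conditional sampler meets this requirement, and call it the \emph{capacity}.
For a fixed finite label set and a conditional law of smoothness $\beta\le 1$ in Hellinger distance, the capacity is of order
\begin{equation}\label{eq:headline}
\min\bigl\{n^{4\beta/(4\beta+d)},\;n^{2\beta/d}\bigr\}.
\end{equation}
Below this order, the total variation error of a suitable $k$-NN sampler tends to zero.
Above it, the worst-case error of every sampler tends to one, even if the sampler knows both input distributions and has unlimited computing time.

The second term of \eqref{eq:headline} comes from the spacing of the source inputs.
The first comes from calling one fitted sampler repeatedly.
To reproduce the fine features of the conditional law, a sampler must respond to small groups of source labels.
It then also reproduces their noise.
All its calls share that noise, and a goodness-of-fit test eventually detects it.

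Our contributions are as follows; Table~\ref{tab} lists the exponents in the Lipschitz case.
(i) We determine the capacity for every number of labels and show that $k$-NN sampling attains it.
For $\beta=1$, $d\le3$ and a fixed finite label set, one takes $k\asymp n^{(4-d)/(4+d)}$, and $k=1$ loses a power of $n$.
(ii) We determine the capacity for binary and for infinite label sets under smoothness in total variation, which corresponds to the assumption of \citet{pty}.
Rare labels then produce a different exponent, attained by letting $k$ depend on the labels.
(iii) We prove a trade-off, valid for all samplers, between accuracy for means and the number of labels that can be generated undetected.
(iv) We extend \eqref{eq:headline} to all $\beta>1$ for binary labels whose probabilities are bounded away from zero.

\begin{table}[htb]
\centering
\caption{The exponent $e$ such that the capacity is of order $n^e$, for $\beta=1$.}\label{tab}
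\begin{tabular}{llcccc}
\toprule
Lipschitz in & Label set & $d=1$ & $d=2$ & $d=3$ & $d\ge4$\\
\midrule
Hellinger distance & fixed, finite & $4/5$ & $2/3$ & $4/7$ & $2/d$\\
Hellinger distance & infinite & $1/2$ & $1/2$ & $1/2$ & $2/d$\\
total variation & binary & $5/7$ & $1/2$ & $1/3$ & $1/d$\\
total variation & infinite & $1/2$ & $1/2$ & $1/3$ & $1/d$\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:setup} defines the problem and Section~\ref{sec:method} describes the samplers.
The main results are stated in Section~\ref{sec:theory}, and the trade-off with mean estimation in Section~\ref{sec:mean}.
Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:ext} gives extensions.
The proofs are in the appendices.

\section{Problem setup}\label{sec:setup}

Inputs lie in $\mathcal X=[0,1]^d$, and $\|\cdot\|$ is the Euclidean norm.
The label set is $\mathcal Y=\{0,\dots,L-1\}$, where $L\ge2$ may depend on $n$.
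We also allow $L=\infty$, meaning that $\mathcal Y$ is an infinite standard Borel space such as $\mathbb R$.
We write $\pi_x$ for the law of the label given the input $x$.
The source and target distributions are
\[
P(dx,dy)=P_X(dx)\pi_x(dy),\qquad Q(dx,dy)=Q_X(dx)\pi_x(dy).
\]
The source sample $(X_i,Y_i)_{i=1}^n\sim P^{\otimes n}$ and the target inputs $(X_j^*)_{j=1}^m\sim Q_X^{\otimes m}$ are independent.
Throughout, $(P_X,Q_X)$ is any pair satisfying the following condition.
\begin{enumerate}[label=(X\arabic*),leftmargin=*]
\item\label{X} The densities of $P_X$ and $Q_X$ on $\mathcal X$ exist and take values in $[b,U]$, where $0<b\le U<\infty$.
\end{enumerate}

\begin{Def}[Conditional sampler, generated sample]
A \emph{conditional sampler} $\Sa$ measurably maps the source sample and an independent random seed to a Markov kernel $(\hat\pi_x)_{x\in\mathcal X}$.
Let $\hat Q(dx,dy)=Q_X(dx)\hat\pi_x(dy)$.
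Given the source sample and the seed, the \emph{generated sample} $(X_j^*,Y_j^*)_{j=1}^m$ has law $\hat Q^{\otimes m}$.
Its unconditional law is $G_{n,m}=\E[\hat Q^{\otimes m}]$.
\end{Def}

This is the class of procedures in Algorithm~1 of \citet{pty}.
It includes drawing labels from any probabilistic classifier or conditional generative model trained on the source sample.
The sampler may depend on $n$, $m$, $P_X$, $Q_X$ and the smoothness class.
When it labels one target input, it does not see the other target inputs or their labels.

We write $\TV(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$ and $H^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$.

\begin{Def}[Generation error, capacity]
The \emph{generation error} is
\[
\Delta_{n,m}(\Sa,\pi)=\TV(G_{n,m},Q^{\otimes m}).
\]
A class $\Pi$ of conditional laws has \emph{capacity} $\ms=\ms(n)$ if, as $n\to\infty$,
\[
\inf_{\Sa}\,\sup_{\pi\in\Pi}\,\Delta_{n,m}(\Sa,\pi)\longrightarrow
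\begin{cases}0&\text{whenever }m/\ms\to0,\\ 1&\text{whenever }m/\ms\to\infty.\end{cases}
\]
\end{Def}

Any statement that holds with probability $1-\alpha$ for a truly labeled sample holds with probability at least $1-\alpha-\Delta_{n,m}$ for the generated one.
This covers risk bounds, the level of a test and the coverage of a confidence set.

For $0<\beta\le1$ and $R>0$, we consider two smoothness conditions.
\begin{enumerate}[label=(H\arabic*),leftmargin=*]
\item\label{H1} $H(\pi_x,\pi_{x'})\le R\|x-x'\|^\beta$ for all $x,x'\in\mathcal X$.
\item\label{H2} $\TV(\pi_x,\pi_{x'})\le R\|x-x'\|^\beta$ for all $x,x'\in\mathcal X$.
\end{enumerate}
The first implies the second.
It holds, for instance, for a H\"older regression function observed in Gaussian noise.
For binary labels we write $f(x)=\pi_x(1)$.
Then \ref{H2} says that $f$ is H\"older, and the two conditions are equivalent up to the constant when $f$ is bounded away from $0$ and $1$.
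Constants denoted by $c$ and $C$ are positive and depend only on $d,b,U$ and the smoothness parameters. They do not depend on $L$.

\section{Sampling methods}\label{sec:method}

Algorithm~\ref{alg:knn} recalls the sampler of \citet{pty}.
We call the source point whose label is returned the \emph{donor}.

\begin{algorithm}[htb]
\caption{$k$-NN sampler}\label{alg:knn}
\begin{algorithmic}
\State \textbf{Input:} a labeled sample, an integer $k$ and a target input $x$.
\State Let $A(x)$ be the index set of the $k$ sample inputs closest to $x$, with ties broken by index.
\State Draw $I$ uniformly from $A(x)$ and \Return $Y_I$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:two} is designed for binary labels under \ref{H2}.
Where one label is very rare, a small smoothing bias is easy to detect, whereas using a donor twice does little harm.
The algorithm therefore uses one neighbor in such regions and many neighbors elsewhere.

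\begin{algorithm}[htb]
\caption{Two-level sampler}\label{alg:two}
\begin{algorithmic}
\State \textbf{Input:} three disjoint parts of the source sample, each of size $\lfloor n/3\rfloor$, a level $\rho$ and a target input $x$.
\State Divide $\mathcal X$ into equal cubic cells, $\lceil(\rho^{-1}\log n)^{1/\beta}\rceil$ per side.
\State Call a cell \emph{pure} if some label is carried by at most a fraction $2\rho$ of the first-part points in it.
\If{the cell of $x$ is pure}
\State \Return the output of Algorithm~\ref{alg:knn} on the second part, with $k=1$.
\Else
\State \Return the output of Algorithm~\ref{alg:knn} on the third part, with $k=\lceil1/\rho\rceil$.
\EndIf
\end{algorithmic}
\end{algorithm}

\section{Theoretical analysis}\label{sec:theory}

We first split the error of the $k$-NN sampler into two terms and bound each.
We then give a lower bound for arbitrary samplers, and combine the two to obtain the capacity.

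\subsection{A decomposition of the generation error}\label{sec:upper}

Condition on the source inputs, and let $G^X$ be the conditional law of the sample generated by Algorithm~\ref{alg:knn}.
Each generated example has conditional law $\bar Q(dx,dy)=Q_X(dx)\bar\pi_x(dy)$, where $\bar\pi_x=k^{-1}\sum_{i\in A(x)}\pi_{X_i}$.
By convexity and the triangle inequality,
\begin{equation}\label{eq:dec}
\Delta_{n,m}\le
\underbrace{\E\TV(\bar Q^{\otimes m},Q^{\otimes m})}_{\text{smoothing error}}
+\underbrace{\E\TV(G^X,\bar Q^{\otimes m})}_{\text{reuse error}}.
\end{equation}
The second term measures the dependence created by shared donors.
The next result is proved in Appendix~\ref{app:upper}.

\begin{prop}\label{prop:upper}
Suppose that \ref{X} and \ref{H1} hold. For all $m\geq1$ and $1\le k\le n$, the $k$-NN sampler satisfies
\[
\Delta_{n,m}\le C\sqrt m\Bigl(\frac kn\Bigr)^{\beta/d}+C\min\Bigl\{\frac{m^2}n,\;m\sqrt{\frac L{nk}}\Bigr\}.
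\]
Under \ref{H2}, the same bound holds with $m$ in place of $\sqrt m$ in the first term.
\end{prop}

\paragraph{Notes.}
The term $m^2/n$ bounds the probability that a donor is used twice, and it does not improve with $k$.
The other term in the minimum does improve.
When $k$ is larger than $L$, many repetitions go unnoticed, because equal labels do not reveal equal donors.

\subsection{A lower bound for arbitrary samplers}\label{sec:lower}

Fix a smooth function $\phi:\mathbb R^d\to[-1,1]$ with compact support in $(0,1)^d$, such that $\{\phi=1\}$ and $\{\phi=-1\}$ have positive volume.
Divide $\mathcal X$ into $K=J^d$ equal cubes, and let $\phi_q$ be $\phi$ rescaled to the cube $q$.
Choose an integer $1\le M<L$, distinct labels denoted $0,1,\dots,M$, and numbers $\rho,a\in(0,1/2]$.
Put $D=KM$. For $\theta=(\theta_{q,\ell})\in\{-1,1\}^D$, define
\begin{equation}\label{eq:family}
\pi^\theta_x(\ell)=\frac\rho M\Bigl(1+a\sum_q\theta_{q,\ell}\,\phi_q(x)\Bigr),\qquad \ell=1,\dots,M.
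\end{equation}
The remaining probability, which is at least $1/4$, goes to the label $0$.
The following result is proved in Appendix~\ref{app:lower}.

\begin{prop}\label{prop:lower}
Suppose that \ref{X} holds. Let $m\le n$ and $J,M,\rho,a$ depend on $n$.
Suppose that $m\rho a^2\to\infty$ and that one of the following holds:
\begin{enumerate}[label=(\alph*)]
\item $n=o(K)$;
\item $n\rho a^2=o(D)$, $\;n=o(m\sqrt D)\;$ and $\;n=o(m^2\rho)$.
\end{enumerate}
Then $\inf_{\Sa}\,2^{-D}\sum_\theta\Delta_{n,m}(\Sa,\pi^\theta)\to1$.
\end{prop}

\paragraph{Notes.}
The proof uses a linear and a quadratic test together.
Since $m\rho a^2\to\infty$, a true sample is visibly correlated with $\theta$, and the linear test requires the same of the generated sample.
The source sample says little about each coordinate of $\theta$.
A sampler can therefore pass only if its probabilities on the cubes fluctuate with squared Euclidean norm at least of order $\rho/n$.
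Under (a), no probability kernel with the right label frequency fluctuates that much.
Under (b), the quadratic test detects the fluctuation.

\subsection{The capacity}\label{sec:capacity}

Our main result shows that these two bounds match. Its proof is in Appendix~\ref{app:main}.

\begin{theo}\label{th:main}
Suppose that \ref{X} holds. For any sequence $L=L_n\in\{2,3,\dots,\infty\}$, the class defined by \ref{H1} has capacity
\begin{equation}\label{eq:cap}
\ms=\min\Bigl\{n^{2\beta/d},\;\max\bigl\{\sqrt n,\;(n^2/L)^{2\beta/(4\beta+d)}\bigr\}\Bigr\}.
\end{equation}
The $k$-NN sampler with $k=\lceil n\,\ms^{-d/(2\beta)}\rceil$ satisfies $\Delta_{n,m}\le C\sqrt{m/\ms}$ on this class for all $n$ and $m$.
\end{theo}

\paragraph{Notes.}
(i) For fixed finite $L$, \eqref{eq:cap} has the order of \eqref{eq:headline}.
The stated $k$ is of order $n^{(4\beta-d)/(4\beta+d)}$ when $d<4\beta$ and equals $1$ otherwise.
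For $L=\infty$, Proposition~\ref{prop:upper} shows that $k=1$ also attains the capacity, in every dimension.

\noindent (ii) For fixed finite $L$ and $d\le4\beta$, generating $m$ labels takes about $m^{1+d/(4\beta)}$ source examples.
This is the sample size needed to \emph{test} goodness of fit at distance $m^{-1/2}$ over a H\"older class \citep{ingster,aps}.
\emph{Estimating} the conditional law to that accuracy takes about $m^{1+d/(2\beta)}$ examples.
An optimal sampler thus produces indistinguishable data well before it has learned the law to the corresponding precision.

\noindent (iii) Take $L=2$, $\beta=1$ and $d=2$.
The error bound for means favors $k=1$, and pointwise regression calls for $k\asymp n^{1/2}$.
For generating a sample, Theorem~\ref{th:main} gives a third choice, $k\asymp n^{1/3}$.

\medskip
With $\beta=1$, Condition~\ref{H2} amounts to imposing the Lipschitz assumption of \citet{pty}, with a common constant, on all integrands bounded by one.
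It allows the probability of a rare label to change by a large factor over a short distance, and this lowers the capacity.
The proof of the next result is in Appendix~\ref{app:tv}.

\begin{theo}\label{th:tv}
Suppose that \ref{X} holds, and consider the class defined by \ref{H2}.
\begin{enumerate}[label=(\roman*)]
\item For $L=2$, the capacity is
\[
\ms=\min\bigl\{n^{\beta/d},\;n^{(4\beta+d)/(4\beta+3d)}\bigr\}.
\]
It is attained by the $1$-NN sampler if $d\ge2\beta$, and by Algorithm~\ref{alg:two} with $\rho=n/\ms^2$ if $d<2\beta$.
\item For $L=\infty$, the capacity is $\min\{n^{\beta/d},\sqrt n\}$, and the $1$-NN sampler attains it.
\end{enumerate}
\end{theo}

\paragraph{Notes.}
For $d=\beta=1$ and $L=2$, the capacity is $n^{5/7}$.
The models that give the lower bound have a label of probability about $n^{-3/7}$, which oscillates on the spatial scale $n^{-4/7}$.

\section{Application to mean estimation}\label{sec:mean}

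One might hope to modify the $1$-NN sampler so that it keeps its accuracy for the means $Q(h)=\int h\,dQ$ and also reaches the capacity.
For $\beta=1$ and $d\le3$, the next theorem rules this out.
It also strengthens the meaning of failure, because its test does not know the true conditional law, the sampler or the source sample.
The proof is in Appendix~\ref{app:mean}.

\begin{theo}\label{th:mean}
Suppose that \ref{X} holds and $L=2$, and let $\Pi$ be the class defined by \ref{H1}. Suppose that
\[
\max\{n^{-1/2},n^{-\beta/d}\}\le\varepsilon_n=o\bigl(n^{-\beta/(2\beta+d)}\bigr)
\qquad\text{and}\qquad
\frac m{n\,\varepsilon_n^{d/(2\beta)}}\to\infty .
\]
There are tests $\psi_n:(\mathcal X\times\mathcal Y)^m\to\{0,1\}$ with $\sup_{\pi\in\Pi}Q^{\otimes m}(\psi_n=1)\to0$ and the following property.
Every sequence of conditional samplers satisfying
\begin{equation}\label{eq:acc}
\sup_{\pi\in\Pi}\ \sup_{h:\mathcal X\times\mathcal Y\to[-1,1]}\E\,|\hat Q(h)-Q(h)|=O(\varepsilon_n),
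\end{equation}
where $h$ ranges over measurable functions, has $\sup_{\pi\in\Pi}G_{n,m}(\psi_n=1)\to1$.
\end{theo}

\paragraph{Notes.}
Let $\beta=1$. By Proposition~3 of \citet{pty}, the $k$-NN sampler satisfies \eqref{eq:acc} with $\varepsilon_n=n^{-1/2}+(k/n)^{1/d}$.

\noindent (i) Every sampler with the rate of $1$-NN is exposed once $m\gg\sqrt n$ if $d\ge2$, and once $m\gg n^{3/4}$ if $d=1$.
The $\sqrt n$ barrier thus applies even to samplers that never copy a label.
In particular, for fixed finite $L$, the $1$-NN sampler attains the capacity of Theorem~\ref{th:main} if and only if $d\ge4$.

\noindent (ii) The trade-off is sharp when $\varepsilon_n\le n^{-2/(4+d)}$.
The choice $k=\lceil n\varepsilon_n^d\rceil$ satisfies \eqref{eq:acc}.
In this range $n\varepsilon_n^{d/2}\le\varepsilon_n^{-2}$, so Proposition~\ref{prop:upper} gives $\Delta_{n,m}\to0$ whenever $m=o(n\varepsilon_n^{d/2})$.

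\section{Related work}\label{sec:related}

\paragraph{Matching and nearest neighbor sampling}
The bias and variance of matching estimators were analyzed by \citet{ai}.
For covariate shift, \citet{vty} obtain a second-order bias under conditions on the support, and \citet{hm} reach the parametric rate with local polynomial fits.
\citet{viel} treats unbounded supports.
The last two papers also prove minimax lower bounds for a single expectation.
\citet{pbk} study how well the $k$-NN sampler estimates the conditional law at one input.
These results do not control the joint law of the generated sample.
To our knowledge, its minimax threshold over conditional samplers had not been determined.

\paragraph{Sample amplification}
The closest criterion to ours is that of \citet{agsv,aghsv}.
They ask when $n$ observations can be turned into a larger sample that is close in total variation to an i.i.d.\ one.
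In many models with $D$ parameters, they find that about $n/\sqrt D$ observations can be added, so that amplification is easier than learning.
The same ratio appears in Proposition~\ref{prop:lower}(b).
Their procedures produce the sample jointly and may keep the original data, which makes $m\le n$ trivial in their setting.
All our thresholds are $o(n)$, and at these thresholds the perturbations in \eqref{eq:family} are too weak to be estimated.

\paragraph{The law of one generated draw}
\citet{cl} and \citet{bi} study the law of a single output, averaged over the training sample.
To bound the cost of novelty and privacy, \citet{bi} test that output against the posterior of a random perturbation.
Our linear test is of the same kind.
The principle that small bias forces large variance goes back to the Cram\'er--Rao inequality; see \citet{dsh} for nonparametric versions.
Our lower bound turns this forced variance into detectable dependence among the outputs.

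\paragraph{Other references}
Lemma~\ref{lem:donor} is an analogue, for overlapping neighborhoods and non-identical label laws, of the comparisons between sampling with and without replacement by \citet{stam} and \citet{df}.
Sign perturbations and quadratic tests are standard in goodness-of-fit testing \citep{ingster}, and Lemma~\ref{lem:quad} is the usual variance calculation for such tests; compare \citet{cdvv}.
Hiding a perturbation between the design points, which gives the term $n^{2\beta/d}$, is also a classical device; see \citet{bz}.

\section{Extensions}\label{sec:ext}

\paragraph{Higher smoothness}
For $\beta>1$ and $0<\eta<1/2$, consider the following condition on binary labels.
\begin{enumerate}[label=(H\arabic*),start=3,leftmargin=*]
\item\label{H3} The function $f$ takes values in $[\eta,1-\eta]$. For every $x\in\mathcal X$, there is a polynomial $g_x$ of degree less than $\beta$ with $|f(x')-g_x(x')|\le R\|x'-x\|^\beta$ for all $x'\in\mathcal X$.
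\end{enumerate}
Using this smoothness calls for signed interpolation weights, which are not sampling probabilities.
We use them to make a coin whose deviation from $1/2$ is a fixed fraction of the desired one, and then amplify it with the Bernoulli factory of \citet{np}.
The sampler and its analysis are in Appendix~\ref{app:smooth}.

\begin{theo}\label{th:smooth}
Suppose that \ref{X} holds. For every $\beta>1$, the class defined by \ref{H3} has capacity $\min\{n^{4\beta/(4\beta+d)},n^{2\beta/d}\}$.
\end{theo}

\paragraph{Labeling with memory}
The first term of \eqref{eq:headline} is caused by the conditional independence of the calls.
To see this, divide $\mathcal X$ into equal cubes of volume about $(\log n)^2/n$, and give the target inputs \emph{distinct} donors from their own cubes, chosen without looking at the labels.
If $m\le bn/(4U)$, Chernoff's bound shows that this is possible with probability tending to one.
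Given all inputs, the labels are then independent.
Under \ref{H1}, inequality \eqref{eq:hell} below bounds the total variation error by $C\sqrt m\,((\log n)^2/n)^{\beta/d}+o(1)$.
For $d<4\beta$, this elementary scheme therefore produces polynomially more labels than any conditional sampler.

\section{Conclusion}

A conditional sampler can replace truly labeled target data for all purposes only up to a sample size that is sublinear in $n$.
Under Hellinger smoothness of order at most one, the $k$-NN sampler of \citet{pty} reaches that size, although in low dimension with few labels it needs a growing $k$.
We have not determined the error when $m$ is of the same order as the capacity.
Other open cases are \ref{H2} with $3\le L<\infty$ in dimension one, and $\beta>1$ with probabilities near zero.
Our choices of $k$ use $\beta$, and it would be useful to know whether the capacity can be attained without this knowledge.

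\appendix

\section{Preliminary results}

We use Pinsker's inequality $\TV\le\sqrt{\KL/2}$, the inequalities $H^2\le\KL\le\chi^2$, the convexity of these divergences, and
\begin{equation}\label{eq:hell}
\TV\Bigl(\bigotimes_j\mu_j,\bigotimes_j\nu_j\Bigr)\le\min\Bigl\{\sum_j\TV(\mu_j,\nu_j),\ \Bigl(\sum_jH^2(\mu_j,\nu_j)\Bigr)^{1/2}\Bigr\}.
\end{equation}

The first lemma concerns the geometry of the neighborhoods.
Let $\tau_k(x)$ be the distance from $x$ to its $k$th nearest source input.
Let $\gamma_k$ be the probability, given the source inputs, that $A(X_1^*)\cap A(X_2^*)\ne\emptyset$.

\begin{lem}\label{lem:geom}
Under \ref{X}, $\sup_x\E\,\tau_k(x)^p\le C(k/n)^{p/d}$ for $0<p\le2d$, and $\E\gamma_k\le Ck/n$.
\end{lem}

\begin{proof}
For $t\le\sqrt d$, the ball $B(x,t)$ contains the image of $\mathcal X$ under the homothety with center $x$ and ratio $t/\sqrt d$.
Hence $P_X(B(x,t))\ge b(t/\sqrt d)^d$.
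The variable $P_X(B(x,\tau_k(x)))$ is distributed as the $k$th order statistic of $n$ uniform variables, so its second moment is at most $2(k/n)^2$.
This gives the first claim for $p=2d$, and Jensen's inequality gives it for smaller $p$.

If $A(x)$ meets $A(x')$, then $\|x-x'\|\le2\max\{\tau_k(x),\tau_k(x')\}$. By symmetry,
\[
\gamma_k\le2\int Q_X\bigl(B(x,2\tau_k(x))\bigr)\,Q_X(dx)\le C\int\tau_k(x)^d\,Q_X(dx),
\]
and the second claim follows from the first.
\end{proof}

The next lemma compares reused labels with fresh ones.
Let $Y_i\sim\pi_i$, $1\le i\le n$, be independent labels.
Let $\xi_1,\xi_2,\dots$ be i.i.d.\ \emph{queries}, independent of the labels.
Each query determines a set $A(\xi)\subset\{1,\dots,n\}$ that is either empty or of size $k$.
If $A(\xi_j)$ is nonempty, draw $I_j$ uniformly from it and set $W_j=Y_{I_j}$, and let $W_j'$ be a fresh draw from $\pi_{I_j}$.
All these draws use independent randomness.
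If $A(\xi_j)$ is empty, set $I_j$, $W_j$ and $W_j'$ to a dummy symbol.

\begin{lem}\label{lem:donor}
Let $\gamma=\P(A(\xi_1)\cap A(\xi_2)\neq\emptyset)$.
Suppose that, for every possible donor $i$, two independent draws from $\pi_i$ differ with probability at most $\nu$.
Then the total variation distance between the laws of $(\xi_j,W_j)_{j\le m}$ and $(\xi_j,W'_j)_{j\le m}$ is at most
\[
\min\Bigl\{\frac{m^2\gamma\nu}{2k},\;\frac{m\sqrt{L\gamma}}{2k}\Bigr\},
\]
where the second term is omitted if $L=\infty$.
\end{lem}

\begin{proof}
Two given queries pick the same donor with probability at most $\gamma/k$.
Couple the two samples by taking $W'_j=Y_{I_j}$ at the first use of a donor, and an independent copy at each later use.
A union bound over pairs of queries gives the first term.

For the second term, fix $j$ and write $A=A(\xi_j)$.
Only nonempty $A$ contributes below.
Let $\bar\pi=k^{-1}\sum_{i\in A}\pi_i$, and let $S$ be the set of donors used before step $j$.
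The pairs $(\xi_j,W'_j)$ are i.i.d., and $W'_j$ has law $\bar\pi$ given $\xi_j$.
The queries and donor indices are independent of the labels.
Therefore the law of $W_j$ given $(\xi_{\le j},I_{<j},W_{<j})$ is
\[
\tilde\pi=\bar\pi+\frac1k\sum_{i\in A\cap S}(\delta_{Y_i}-\pi_i).
\]
Apply the chain rule to the Kullback--Leibler divergence of the first law in the statement from the second.
By convexity, conditioning also on $I_{<j}$ can only increase its $j$th term.
That term is thus at most $\E\KL(\tilde\pi\|\bar\pi)\le\E\chi^2(\tilde\pi\|\bar\pi)$.
By independence of the labels,
\[
\E\bigl[\chi^2(\tilde\pi\|\bar\pi)\mid\xi_{\le j},I_{<j}\bigr]
\le\frac1{k^2}\sum_{i\in A\cap S}\ \sum_{y:\,\bar\pi(y)>0}\frac{\pi_i(y)}{\bar\pi(y)}.
\]
Let $\gamma(\xi_j)$ be the probability, given $\xi_j$, that the set of an independent query meets $A$.
For $i\in A$ we have $\P(i\in S\mid\xi_j)\le(j-1)\gamma(\xi_j)/k$.
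Also, $\sum_{i\in A}\pi_i(y)/\bar\pi(y)=k$ for each $y$ in the sum.
Hence the $j$th term is at most $(j-1)L\gamma/k^2$.
Summing over $j$ and applying Pinsker's inequality completes the proof.
\end{proof}

The last lemma describes the quadratic test.
Let $V_1,\dots,V_m$, with $m\ge2$, be i.i.d.\ vectors, each equal to zero or to a signed coordinate vector $\pm e_v$.
Put $\sigma_v=\P(V_1\in\{e_v,-e_v\})$. For a fixed vector $z$, define
\[
T=\frac1{m(m-1)}\sum_{j\ne j'}\langle V_j-z,V_{j'}-z\rangle,\qquad\delta=\|\E V_1-z\|.
\]

\begin{lem}\label{lem:quad}
Let $s>0$ and $\zeta=\|\sigma\|/(m\max\{\delta,s\}^2)$.
If $\delta\le s/2$, then $\P(T>s^2/2)\le64(\zeta+\zeta^2)$.
If $\delta\ge s$, then $\P(T\le s^2/2)\le64(\zeta+\zeta^2)$.
\end{lem}

\begin{proof}
We have $\E T=\delta^2$.
The covariance matrix $\Sigma$ of $V_1$ satisfies $0\preceq\Sigma\preceq\operatorname{diag}(\sigma)$.
Expanding $T$ in the centered vectors $V_j-\E V_j$ gives
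\[
\var T=\frac4m(\E V_1-z)^\top\Sigma(\E V_1-z)+\frac{2\operatorname{tr}(\Sigma^2)}{m(m-1)}
\le\frac{4\|\sigma\|\delta^2}m+\frac{4\|\sigma\|^2}{m^2}.
\]
In each case the event implies $|T-\delta^2|\ge\max\{\delta,s\}^2/4$, and Chebyshev's inequality applies.
\end{proof}

\section{Proof of Proposition~\ref{prop:upper}}\label{app:upper}

We bound the two terms in \eqref{eq:dec}.
Under \ref{H1}, convexity gives $H^2(\bar\pi_x,\pi_x)\le R^2\tau_k(x)^{2\beta}$.
By \eqref{eq:hell}, Jensen's inequality and Lemma~\ref{lem:geom}, the smoothing error is at most
\[
\Bigl(mR^2\int\E\,\tau_k(x)^{2\beta}\,Q_X(dx)\Bigr)^{1/2}\le C\sqrt m\,(k/n)^{\beta/d}.
\]
Under \ref{H2}, we use $\TV(\bar\pi_x,\pi_x)\le R\tau_k(x)^\beta$ and the first bound in \eqref{eq:hell} instead.

For the reuse error, apply Lemma~\ref{lem:donor} conditionally on the source inputs, with $\xi_j=X_j^*$, $\pi_i=\pi_{X_i}$ and $\nu=1$.
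Then take expectations, using $\E\gamma_k\le Ck/n$ and Jensen's inequality. \qed

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

\paragraph{Notation.}
By \ref{X}, there is a constant $\kappa\in(0,1/2]$ such that each cube $q$ contains sets $E_q^\pm\subset\{\phi_q=\pm1\}$ with $Q_X(E_q^\pm)=\kappa/K$.
For $v=(q,\ell)$ with $1\le\ell\le M$, put $E_{v,\pm}=E_q^\pm\times\{\ell\}$.
Let $Q_\theta$ be the target distribution under $\pi^\theta$, and define
\[
r_{v,\pm}=Q_\theta(E_{v,\pm})=\frac{\kappa\rho}D(1\pm a\theta_v),\qquad
u_v=r_{v,+}-r_{v,-},\qquad
h_\theta=\sum_v\theta_v(\ind_{E_{v,+}}-\ind_{E_{v,-}}).
\]
Define $\hat r$ and $\hat u$ in the same way from $\hat Q$. We have $|h_\theta|\le1$ and
\begin{gather}
Q_\theta(h_\theta)=2\kappa\rho a,\quad Q_\theta(h_\theta^2)=2\kappa\rho,\quad
\hat Q(h_\theta)=\langle\hat u,\theta\rangle,\quad\hat Q(h_\theta^2)=\|\hat r\|_1,\label{eq:moments}\\
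\|u\|\le\frac{\rho a}{\sqrt D},\qquad\|r\|\le\frac{2\rho}{\sqrt D},\qquad\|\hat u\|^2\le\frac\kappa K\|\hat r\|_1.\label{eq:norms}
\end{gather}
The last inequality holds because $|\hat u_v|\le\kappa/K$ and $\sum_v|\hat u_v|\le\|\hat r\|_1$.
From now on, $\theta$ is uniform on $\{-1,1\}^D$, and the source sample is drawn under $\pi^\theta$.

\begin{lem}\label{lem:response}
For every sampler and all $t,s>0$,
\[
\P\bigl(\langle\hat u,\theta\rangle>t,\ \|\hat u\|\le s\bigr)\le(1+4n\rho a^2)\,s^2/t^2 .
\]
\end{lem}

\begin{proof}
Generate each source label in two steps.
First draw $\Lambda_i\in\{0,\dots,M\}$ independently of $X_i$ and $\theta$, with $\P(\Lambda_i=\ell)=2\rho/M$ for $\ell\ge1$.
If $\Lambda_i=\ell\ge1$ and $X_i\in q$, set $Y_i=\ell$ with probability $(1+a\theta_{q,\ell}\phi_q(X_i))/2$.
In all other cases set $Y_i=0$. This produces the law \eqref{eq:family}.

Let $\mathcal G$ be generated by $(X_i,\Lambda_i,Y_i)_{i\le n}$ and the seed, so that $\hat u$ is $\mathcal G$-measurable.
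The likelihood of each triple involves at most one coordinate of $\theta$.
The coordinates are therefore independent given $\mathcal G$.
Let $\mu=\E[\theta\mid\mathcal G]$.
By Pinsker's inequality in each coordinate, the divergence of the posterior from the prior is at least $\|\mu\|^2/2$.
Its expectation is the mutual information between $\theta$ and the triples.
This information is at most the average divergence of their law from the law obtained with $a=0$.
A Bernoulli variable of mean $(1+x)/2$ has divergence at most $x^2$ from a fair coin, so the information is at most $n\cdot2\rho\cdot a^2$.
Hence $\E\|\mu\|^2\le4n\rho a^2$.

By conditional independence,
\[
\E\bigl[\langle\hat u,\theta\rangle^2\mid\mathcal G\bigr]\le\langle\hat u,\mu\rangle^2+\|\hat u\|^2\le\|\hat u\|^2(1+\|\mu\|^2).
\]
Apply Markov's inequality conditionally on $\mathcal G$, on the event $\{\|\hat u\|\le s\}$, and take expectations.
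\end{proof}

\paragraph{The tests.}
Set $s=\lambda\sqrt{\rho/n}$, where $\lambda=\lambda_n\to0$.
By the hypotheses and \eqref{eq:norms}, we can let $\lambda$ decrease slowly enough that
\begin{equation}\label{eq:slow}
\frac\rho K=o(s^2)\ \text{ in case (a)},\qquad
\|u\|=o(s),\quad\|r\|=o(ms^2),\quad ms\to\infty\ \text{ in case (b)}.
\end{equation}
The norms of $u$ and $r$ do not depend on $\theta$.
For a labeled sample $Z_1,\dots,Z_m$, let $T$ be the statistic of Lemma~\ref{lem:quad} with $V_j=(\ind_{E_{v,\pm}}(Z_j))_{v,\pm}$ and $z=r$.
Let $\mathcal A_\theta$ be the set of samples satisfying
\[
\text{(T0)}\ \ \frac1m\sum_jh_\theta^2(Z_j)\le4\kappa\rho,\qquad
\text{(T1)}\ \ \frac1m\sum_jh_\theta(Z_j)\ge\kappa\rho a,\qquad
\text{(T2)}\ \ T\le\frac{s^2}2,
\]
where (T2) is imposed only in case (b).

\paragraph{A true sample passes.}
By \eqref{eq:moments} and Chebyshev's inequality, (T0) and (T1) fail under $Q_\theta^{\otimes m}$ with probability at most $C/(m\rho a^2)\to0$.
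For (T2), Lemma~\ref{lem:quad} applies with $\delta=0$ and $\zeta=\|r\|/(ms^2)\to0$.
Thus $Q_\theta^{\otimes m}(\mathcal A_\theta)\to1$ uniformly in $\theta$.

\paragraph{A generated sample fails.}
Given $\theta$, the source sample and the seed, the generated sample has law $\hat Q^{\otimes m}$.
At least one of the following four events occurs.
\begin{enumerate}[leftmargin=*]
\item $\|\hat r\|_1>8\kappa\rho$.
By Chebyshev's inequality, (T0) then holds with conditional probability at most $4/(m\|\hat r\|_1)\le C/(m\rho)\to0$.

\item $\|\hat r\|_1\le8\kappa\rho$ and $\langle\hat u,\theta\rangle\le\kappa\rho a/2$.
Then (T1) holds with conditional probability at most $C/(m\rho a^2)\to0$.

\item $\langle\hat u,\theta\rangle>\kappa\rho a/2$ and $\|\hat u\|\le3s$.
Since $n\rho a^2\ge m\rho a^2\to\infty$, Lemma~\ref{lem:response} bounds the probability of this event by $Cn\rho a^2s^2/(\rho a)^2=C\lambda^2\to0$.

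\item $\|\hat r\|_1\le8\kappa\rho$ and $\|\hat u\|>3s$.
In case (a), this is impossible for large $n$ by \eqref{eq:norms} and \eqref{eq:slow}.
In case (b), for large $n$,
\[
\delta=\|\hat r-r\|\ge\|\hat u-u\|/\sqrt2\ge s.
\]
Lemma~\ref{lem:quad} applies with $\sigma=\hat r$, and $\|\hat r\|\le\|r\|+\delta$ gives
$\zeta\le\|r\|/(ms^2)+1/(ms)\to0$.
So the conditional probability of (T2) tends to zero.
\end{enumerate}
None of these bounds depends on the sampler.
The generated sample therefore lies in $\mathcal A_\theta$ with probability $o(1)$, averaged over $\theta$ and uniformly over samplers.
Since $\Delta_{n,m}(\Sa,\pi^\theta)\ge Q_\theta^{\otimes m}(\mathcal A_\theta)-G_{n,m}(\mathcal A_\theta)$, the proposition follows. \qed

\section{Proofs of the results on the capacity (Section~\ref{sec:capacity})}

Two remarks apply to all the lower bounds.
First, the generation error of a given sampler is nondecreasing in $m$, and all the claimed capacities are $o(n)$.
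When $m/\ms\to\infty$, we may therefore assume $m\le n$. We then put $w=(m/\ms)^{1/2}\to\infty$.

Second, for $\beta\le1$, each function $\sum_q\theta_{q,\ell}\phi_q$ changes between $x$ and $x'$ by at most $\min\{2,CJ\|x-x'\|\}\le CJ^\beta\|x-x'\|^\beta$.
Using $\pi_x^\theta(0)\ge1/4$ and $\pi_x^\theta(\ell)\ge\rho/(2M)$, we obtain
\begin{equation}\label{eq:member}
H(\pi^\theta_x,\pi^\theta_{x'})\le CaJ^\beta\|x-x'\|^\beta,\qquad
\TV(\pi^\theta_x,\pi^\theta_{x'})\le C\rho aJ^\beta\|x-x'\|^\beta .
\end{equation}
Thus, for a small constant $c_0\le1/2$, the family satisfies \ref{H1} if $a\le c_0J^{-\beta}$, and \ref{H2} if $\rho a\le c_0J^{-\beta}$.

\subsection{Proof of Theorem~\ref{th:main}}\label{app:main}

\paragraph{The upper bound.}
We may assume $m\le\ms$.
Since $1\le\ms\le n^{2\beta/d}$, the stated $k$ satisfies $k\le n$ and
$\ms^{-d/(2\beta)}\le k/n\le2\ms^{-d/(2\beta)}$.
The first term in Proposition~\ref{prop:upper} is therefore at most $C\sqrt{m/\ms}$.
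If $\ms\le\sqrt n$, then $m^2/n\le(m/\ms)^2$.
Otherwise $L\ms^{2+d/(2\beta)}\le n^2$, and so $m^2L/(nk)\le(m/\ms)^2$.

\paragraph{The lower bound.}
Take
\[
\rho=\tfrac12,\qquad J=\lceil(w\ms)^{1/(2\beta)}\rceil,\qquad a=c_0J^{-\beta},\qquad M=\min\{L-1,n^2\}.
\]
The family satisfies \ref{H1}, and $m\rho a^2\asymp w\to\infty$.
We treat separately the two subsequences of $n$ on which the following cases occur.

If $\ms=n^{2\beta/d}$, then $K\ge w^{d/(2\beta)}n$, and Proposition~\ref{prop:lower}(a) applies.

Otherwise $\ms\ge\sqrt n$ and $L\ms^{2+d/(2\beta)}\ge n^2$.
Since $K\ge\ms^{d/(2\beta)}$, and either $M\ge L/2$ or $M=n^2$, we have $D\ge n^2/(2\ms^2)$.
Also $a^2\le1/\ms$. It follows that
\[
\frac{n\rho a^2}D\le\frac{\ms}n\to0,\qquad
\frac n{m\sqrt D}\le\frac{\sqrt2\,\ms}m\to0,\qquad
\frac n{m^2\rho}\le\frac{2\ms^2}{m^2}\to0,
\]
and Proposition~\ref{prop:lower}(b) applies. \qed

\subsection{Proof of Theorem~\ref{th:tv}}\label{app:tv}

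Put $e=(4\beta+d)/(4\beta+3d)$.
The inequality $e\le\beta/d$ is equivalent to $d^2+\beta d\le4\beta^2$.
Hence in part (i), $\ms=n^{\beta/d}\le\sqrt n$ when $d\ge2\beta$.
When $d<2\beta$, both $e$ and $\beta/d$ exceed $1/2$.

\paragraph{The lower bounds.}
Suppose first, in either part, that $\ms=n^{\beta/d}$.
Take $M=1$, $a=1/2$, $J=\lceil(w\ms)^{1/\beta}\rceil$ and $\rho=c_0J^{-\beta}$.
The family satisfies \ref{H2}.
Moreover $m\rho a^2\asymp w$ and $K\ge w^{d/\beta}n$, so Proposition~\ref{prop:lower}(a) applies.

The remaining case of part (ii) is $\ms=\sqrt n<n^{\beta/d}$.
It follows from Theorem~\ref{th:main} with $L=\infty$, since \ref{H1} implies \ref{H2}.

The remaining case of part (i) is $\ms=n^e$, with $d<2\beta$. Take
\[
M=1,\qquad\rho=n/\ms^2,\qquad J=\lceil(n/\ms)^{2/d}\rceil,\qquad a=c_0J^{-\beta}/\rho .
\]
The identity $\ms^{4\beta+3d}=n^{4\beta+d}$ gives $J^{-2\beta}\asymp n/\ms^3$.
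Hence $a^2\asymp\ms/n\to0$ and $\rho a^2\asymp1/\ms$.
Since also $\rho\to0$, the parameters are admissible for large $n$, and the family satisfies \ref{H2}.
We have $m\rho a^2\to\infty$ and $D\ge(n/\ms)^2$. Therefore
\[
\frac{n\rho a^2}D\le\frac{C\ms}n\to0,\qquad
\frac n{m\sqrt D}\le\frac{\ms}m\to0,\qquad
\frac n{m^2\rho}=\frac{\ms^2}{m^2}\to0,
\]
and Proposition~\ref{prop:lower}(b) applies.

\paragraph{The upper bounds for $1$-NN.}
Proposition~\ref{prop:upper} gives $\Delta_{n,m}\le C(mn^{-\beta/d}+m^2/n)$.
This settles part (ii), and part (i) for $d\ge2\beta$.

\paragraph{The upper bound for the two-level sampler.}
Let $d<2\beta$, $\rho=n/\ms^2$ and $k=\lceil1/\rho\rceil$.
Then $\rho\to0$ and $k\asymp\ms^2/n=o(n)$.
The oscillation of $f$ over distances up to the diameter of a cell is at most $C\rho/\log n$, which is at most $\rho/2$ for large $n$.
If $\omega$ is the volume of a cell, then $\ms\le n^e$ gives
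\[
n\omega\rho\ge\frac{c\,n\rho^{1+d/\beta}}{(\log n)^{d/\beta}}
\ge\frac{c\,n^{d^2/(\beta(4\beta+3d))}}{(\log n)^{d/\beta}}.
\]
In particular, there are at most $n$ cells for large $n$.

By Chernoff's bound, outside an event of probability $Cn\exp(-cn\omega\rho)=o(1)$, the following statements hold in every cell.
The cell contains at least $cn\omega$ points of each part.
A label whose probability is at least $3\rho$ throughout the cell has first-part frequency above $2\rho$.
A label whose probability is at most $3\rho/2$ throughout the cell has first-part frequency at most $2\rho$.
On this good event, the oscillation bound gives
\[
\min\{f,1-f\}\le4\rho\ \text{ on pure cells},\qquad\min\{f,1-f\}\ge\rho\ \text{ on the other cells}.
\]
A donor for a point of a pure cell lies within one cell diameter of that point.
At such a donor $\min\{f,1-f\}\le5\rho$, so two independent labels there differ with probability at most $10\rho$.

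Condition on the first part and on all source inputs, within the good event.
Given also the target inputs, the labels generated in pure cells are independent of those generated elsewhere, because they use different parts.
By \eqref{eq:hell}, the two reuse errors add.
We bound each by Lemma~\ref{lem:donor}, assigning the empty set to queries of the other type, and taking $\nu=10\rho$ for pure cells.
By Lemma~\ref{lem:geom}, their expected sum on the good event is at most
\[
\frac{Cm^2\rho}n+\frac{Cm}{\sqrt{nk}}\le C\Bigl(\frac m{\ms}\Bigr)^2+\frac{Cm}{\ms}.
\]

With fresh labels the examples are i.i.d., with some regression function $\bar f$.
We replace $\bar f$ by $f$ in two steps.
On pure cells we use the first bound in \eqref{eq:hell}.
On the other cells we use the second, noting that the squared Hellinger distance between the two label laws is at most $(\bar f-f)^2/(f(1-f))\le2(\bar f-f)^2/\rho$.
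By Lemma~\ref{lem:geom}, the expected cost is at most
\[
Cmn^{-\beta/d}+C\sqrt{m/\rho}\,(k/n)^{\beta/d}\le\frac{Cm}{\ms}+C\sqrt{\frac m{\ms}}.
\]
The last step uses $\ms\le n^{\beta/d}$ and $\ms^{4\beta+3d}\le n^{4\beta+d}$.
Thus $\Delta_{n,m}\to0$ uniformly over the class when $m/\ms\to0$. \qed

\section{Proof of Theorem~\ref{th:mean}}\label{app:mean}

We use the notation of Appendix~\ref{app:lower}, with
\[
M=1,\quad\rho=\tfrac12,\quad J=\lceil(w\varepsilon_n)^{-1/\beta}\rceil,\quad a=c_0J^{-\beta},\quad s=\frac1{w\sqrt n}.
\]
Here $w\to\infty$ slowly enough that
\[
w\varepsilon_n\to0,\qquad J^{-2\beta-d}=o(s^2),\qquad ms^2\sqrt K\to\infty .
\]
This is possible because $n\varepsilon_n^{(2\beta+d)/\beta}\to0$ and $m/(n\varepsilon_n^{d/(2\beta)})\to\infty$.
The family lies in $\Pi$ by \eqref{eq:member}.
Also $a\asymp w\varepsilon_n$, so $na^2\to\infty$.

Set $V_j=\pm e_q$ if the $j$th example has label $1$ and input in $E_q^\pm$, and set $V_j=0$ otherwise.
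Let $T$ be the statistic of Lemma~\ref{lem:quad} with $z=0$, and put $\psi_n=\ind\{T>s^2/2\}$.
Under any law with input marginal $Q_X$ we have $\|\sigma\|\le2\kappa/\sqrt K$, so $\zeta\to0$ uniformly.

For a true sample from any $\pi\in\Pi$, the function $f$ is H\"older with constant $R$.
Since $E_q^+$ and $E_q^-$ have equal mass, each coordinate of $\E V_1$ has absolute value at most $CJ^{-\beta}/K$.
Thus $\delta^2\le CJ^{-2\beta-d}=o(s^2)$, and Lemma~\ref{lem:quad} gives $\sup_{\pi\in\Pi}Q^{\otimes m}(\psi_n=1)\to0$.

Now let the sampler satisfy \eqref{eq:acc}, and draw $\theta$ uniformly.
Apply \eqref{eq:acc} to each pair $(\pi^\theta,h_\theta)$.
By \eqref{eq:moments} and Markov's inequality,
\[
\P\bigl(\langle\hat u,\theta\rangle\le\kappa\rho a\bigr)=O(\varepsilon_n/a)\to0.
\]
By Lemma~\ref{lem:response},
\[
\P\bigl(\langle\hat u,\theta\rangle>\kappa\rho a,\ \|\hat u\|\le s\bigr)=O(ns^2)\to0.
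\]
Hence $\|\hat u\|>s$ with probability tending to one.
Under $\hat Q$, the mean of $V_1$ is $\hat u$.
Lemma~\ref{lem:quad} then shows that $G_{n,m}(\psi_n=1)\to1$ on average over $\theta$, which proves the claim. \qed

\section{Proof of Theorem~\ref{th:smooth}}\label{app:smooth}

\paragraph{The lower bound.}
Take $M=1$, $\rho=1/2$ and $a=c_0J^{-\beta}$ in \eqref{eq:family}.
The derivatives of $f$ of order $j$, for $1\le j\le\lceil\beta\rceil$, are bounded by $Cc_0J^{j-\beta}$.
Those of order $\lceil\beta\rceil-1$ are therefore H\"older with exponent $\beta-\lceil\beta\rceil+1$ and constant $Cc_0$.
By Taylor's formula, \ref{H3} holds when $c_0$ is small.
The lower bound in Appendix~\ref{app:main} used $\beta\le1$ only to check membership in the class.
It therefore applies with $L=2$, in which case \eqref{eq:cap} has the claimed order.

\medskip
For the upper bound, let $\ms$ be the claimed capacity, let $m\le\ms$, and set $k=\lceil n\ms^{-d/(2\beta)}\rceil$.
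Then $k=O(n^{1-c})$, and
\begin{equation}\label{eq:k}
\sqrt m\,(k/n)^{\beta/d}+m/\sqrt{nk}\le C\sqrt{m/\ms}.
\end{equation}

\paragraph{Interpolation weights.}
Let $N_0\ge2$ be the dimension of the space of polynomials of degree less than $\beta$.
Choose $N_0$ points of $(0,1)^d$ at which the evaluation matrix of a basis is invertible.
Surround them by small disjoint cubes $F_1,\dots,F_{N_0}\subset(0,1)^d$.
Replacing evaluation at the $i$th point by integration against a probability measure $\nu_i$ on $F_i$ changes this matrix only slightly.
Hence, if the cubes are small enough, there is a constant $B_0\ge1$ with the following property.
For all such measures and all $x\in\mathcal X$, there are unique weights $\alpha_i$ such that
\begin{equation}\label{eq:weights}
\sum_i\alpha_i\int g\,d\nu_i=g(x)\quad\text{whenever }\deg g<\beta,
\end{equation}
and they satisfy $\sum_i|\alpha_i|\le B_0$. In particular $\sum_i\alpha_i=1$.
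The same holds in any dyadic cube after rescaling.

\paragraph{One coin from each batch.}
Let $t_n=\lceil(\log n)^2\rceil$.
Take disjoint batches of the source sample, of sizes $n_t=\lfloor n/(2t^2)\rfloor$ for $1\le t\le t_n$.
We take the dyadic cubes of each side length to form a partition of $\mathcal X$, these partitions being nested.
Call a dyadic cube \emph{full} for batch $t$ if each of its rescaled sets $F_i$ contains at least $k$ inputs of that batch.
The $k$ such inputs with the smallest indices form its $i$th \emph{group}.
Let $\Omega$ be the event that $\mathcal X$ is full for every batch.
By Chernoff's bound, $\P(\Omega)\to1$. Outside $\Omega$, the sampler returns $0$.

On $\Omega$, let $q_t(x)$ be the smallest full dyadic cube containing $x$, and let $\ell_t(x)$ be its side.
If $n_t2^{-jd}\ge Ck$, the cube of side $2^{-j}$ containing $x$ fails to be full with probability at most $N_0\exp(-cn_t2^{-jd})$.
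Summing over $j$ gives
\begin{equation}\label{eq:side}
\E[\ell_t(x)^p\ind_\Omega]\le C(kt^2/n)^{p/d},\qquad p\in\{d,2\beta\}.
\end{equation}

Apply \eqref{eq:weights} in $q_t(x)$, with $\nu_i$ uniform on the $i$th group.
The $t$th \emph{coin} at $x$ is made as follows.
Choose group $i$ with probability $|\alpha_i|/B_0$, and draw a donor uniformly from it.
Return the donor's label if $\alpha_i>0$, and the opposite label if $\alpha_i<0$.
With the remaining probability, return a fair bit.

Put $p(x)=\frac12+(f(x)-\frac12)/B_0\in[\eta,1-\eta]$.
Given the source inputs, the coin has mean
\[
p_t(x)=\frac12+\frac1{B_0}\Bigl(\sum_i\alpha_i\int f\,d\nu_i-\frac12\Bigr).
\]
Applying \eqref{eq:weights} to $g_x$ and using \ref{H3}, we get
\begin{equation}\label{eq:coin}
|p_t(x)-p(x)|\le C\ell_t(x)^\beta .
\end{equation}

\paragraph{The sampler.}
We use Theorem~2 of \citet{np}, which states the following.
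Let $I\subset(0,1)$ be a closed interval and let $F:I\to(0,1)$ be real analytic.
There is an algorithm that, for every $p\in I$, reads i.i.d.\ Bernoulli$(p)$ bits, stops after a number $N$ of bits with exponential tails, and outputs a Bernoulli$(F(p))$ bit.

The tail bound can be taken uniform:
\[
\varrho_t:=\sup_{p\in I}\P_p(N\ge t)\le Ce^{-ct}.
\]
Indeed, for any $\epsilon>0$, the likelihood ratio of $t$ bits between $p$ and any sufficiently close parameter is at most $e^{\epsilon t}$, and $I$ is compact.

Take $F(p)=\frac12+B_0(p-\frac12)$ and $I=F^{-1}([\eta,1-\eta])$, so that $F(p(x))=f(x)$.
At input $x$, our sampler runs this algorithm, giving it the $t$th coin at $x$ as its $t$th bit.
It returns $0$ if the algorithm has not stopped after $t_n$ bits.
Different calls use independent randomness, so this is a conditional sampler.

\paragraph{The generation error.}
Condition on the source inputs, within $\Omega$.
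For $0\le t\le t_n$, let $\Gamma_t$ be the law of the output sample when the first $t$ coins at every $X_j^*$ are replaced by independent Bernoulli$(p(X_j^*))$ bits.
Then $\Gamma_0$ is the actual conditional law, and $\TV(\Gamma_{t_n},Q^{\otimes m})\le m\varrho_{t_n}\to0$.

We pass from $\Gamma_{t-1}$ to $\Gamma_t$ in two steps.
First we replace the donor labels of batch $t$ by fresh ones, using Lemma~\ref{lem:donor}.
The query $\xi_j$ consists of $X_j^*$, its first $t-1$ bits, and its choice of group in batch $t$.
The set $A(\xi_j)$ is that group, or is empty if the algorithm has stopped or no group was chosen.
These queries are i.i.d.\ and independent of the labels in batch $t$.
The output is a function of $(\xi_j,W_j)_{j\le m}$ and of independent randomness, which includes the labels of later batches.
The bound of the lemma therefore applies to the output.

If queries at $x$ and $x'$ have intersecting sets, then $q_t(x)$ and $q_t(x')$ intersect and hence are nested.
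In that case $x'\in q_t(x)$ or $x\in q_t(x')$.
Given their inputs, both calls reach step $t$ with probability at most $\varrho_t^2$. Therefore
\[
\gamma\le2U\varrho_t^2\int\ell_t(x)^d\,Q_X(dx).
\]

After this replacement, the $t$th bits that are read are independent Bernoulli$(p_t(X_j^*))$ variables, given the inputs and the earlier bits.
In the second step we change $p_t$ to $p$.
By \eqref{eq:coin} and $p\in[\eta,1-\eta]$, this changes the law of one input together with its bits read up to step $t$ by at most $C\varrho_t\int\ell_t^{2\beta}\,dQ_X$ in squared Hellinger distance.

Combining Lemma~\ref{lem:donor}, \eqref{eq:hell} and \eqref{eq:side}, we obtain
\[
\E\bigl[\TV(\Gamma_{t-1},\Gamma_t)\ind_\Omega\bigr]
\le C\varrho_t\,t\,\frac m{\sqrt{nk}}+C\sqrt{\varrho_t}\;t^{2\beta/d}\sqrt m\Bigl(\frac kn\Bigr)^{\beta/d}.
\]
The coefficients are summable in $t$.
By \eqref{eq:k}, $\Delta_{n,m}\le C\sqrt{m/\ms}+o(1)$ uniformly over the class, which completes the proof. \qed

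\end{document}
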